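# The Push-Out Leibniz Formula at Singular Jacobians, and a Dichotomy for Subanalytic Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the push-out Leibniz formula of Ren and Fu for the derivative of $\mathbb E\,\varphi(g(X,\theta))$, where $g$ is $C^2$, maps $\mathbb R^n$ to $\mathbb R^n$, and has an almost everywhere invertible Jacobian. For $C^1$ densities on Lipschitz domains that are positive on the critical set, we show that the formula holds at almost every $\theta$ as soon as its integrands are absolutely integrable, locally in $\theta$. No approximation or boundedness hypothesis on $\varphi$ is needed, and unbounded sample spaces require only a tail condition. Our main result is a converse for subanalytic maps, such as polynomials, on bounded subanalytic domains with positive densities. Up to finitely many points, a bounded parameter interval splits into two parts. On one, the formula holds almost everywhere for every bounded Borel $\varphi$. On the other, some event has a nowhere differentiable probability.

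## 1 INTRODUCTION

Let $X$ have density $f(x,\theta)$ on $\Omega\subset\mathbb R^n$, where $\theta$ ranges over an open interval $\Theta$. We want the derivative of
$$\mu_\varphi(\theta)=\mathbb E\,\varphi(g(X,\theta)),$$
where $g:\mathbb R^n\times\Theta\to\mathbb R^n$ is smooth and $\varphi$ may be discontinuous. Write $J_g$ for the Jacobian matrix in $x$, and put
$$s=J_g^{-1}\partial_\theta g,\qquad w=\partial_\theta f-\operatorname{div}(fs).$$
Building on the push-out method (Rubinstein 1992) and the generalized likelihood ratio (GLR) method (Peng et al. 2018), Ren and Fu (2025, Theorem 2) obtain
$$\mu_\varphi'(\theta)=\int_\Omega\varphi(g)\,w\,dx+\int_{\partial\Omega}\varphi(g)\,f\,s^T\nu\,d\sigma. \tag{1}$$
Here $\nu$ is the outward normal and $\sigma$ is surface measure. In their notation, $w=(d+l)f$. They take $\Omega$ and $\varphi$ bounded and $g(\cdot,\theta)$ a diffeomorphism, and they require smooth functions $\varphi_k\to\varphi$ in $L^1$ with
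$$\int_{\partial\Omega}\sup_{\theta\in\Theta}\big|(\varphi(g)-\varphi_k(g))f\,s^T\nu\big|\,d\sigma\to0. \tag{2}$$

Two toy examples show what is left open. First, let $X$ be uniform on $(0,1)^2$, with $\Theta=(0,1)$, $g=(x_1-\theta,x_2)$ and $\varphi(y)=\mathbf 1\{y_1+y_2\le0\}$. Both sides of (1) equal $\theta$. However, $\varphi(g)$ jumps in $\theta$ at every interior point of the edge $x_1=0$, so the integral in (2) is always at least $1/2$.

Second, let $X$ be uniform on $(-1,1)$, with $g=x^2+\theta$ and $\varphi\equiv1$. Now (2) holds, but $w=1/(4x^2)$ and the first integral in (1) is infinite. The extension to almost everywhere (a.e.) invertible Jacobians in Section 3 of Ren and Fu (2025) therefore needs a further hypothesis. The neighborhoods used there do not cover the critical points.

Earlier work gives sufficient conditions for formulas like (1). Uryasev (1995) derives volume and surface formulas for sets defined by inequalities. The GLR theorems of Peng et al. (2018, 2022, 2025) treat densities that vanish at the boundary and uniform inputs, and Puchhammer and L'Ecuyer (2022) treat density estimation. Ren, Fu, and L'Ecuyer (2025), a preprint whose full text we could not consult, develop single-run Leibniz estimators. Lakshtanov (2026) considers piecewise smooth payoffs with transversal discontinuities. For a fixed analytic map, Glazer, Hendel, and Sodin (2022) study the integrability of the output density. To our knowledge, no converse to (1) has been proved, that is, no result showing that derivatives cease to exist when the weights are not integrable.

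Section 2 shows that integrability of the terms of (1) can replace (2), the invertibility of $g$, and the boundedness of $\varphi$, provided $f$ is positive on the critical set. Under a tail condition it also covers unbounded $\Omega$, which Ren and Fu outline and leave for future work. Section 3 proves the converse for subanalytic maps with bounded $\Omega$ and positive $f$. Section 4 gives examples, and Section 5 concludes.

## 2 INTEGRABILITY IN PLACE OF SMOOTH APPROXIMATION

Write $D=\det J_g$, and $|A|$ for the Lebesgue measure of a set $A$. We assume the following.

- **(A1)** $\Omega$ is open, possibly unbounded, with locally Lipschitz boundary.
- **(A2)** $g$ is $C^2$, and for each $\theta$ we have $D(\cdot,\theta)\ne0$ a.e. in $\Omega$.
- **(A3)** $f$ is the restriction of a $C^1$ function on $\mathbb R^n\times\Theta$, and $f>0$ at every point of $\overline\Omega\times\Theta$ where $D=0$.

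We set $s$, $\operatorname{div}s$ and $w$ equal to zero where $D=0$. Let $L=\partial_\theta-s^T\nabla_x$. We use Liouville's classical identity, a form of which appears in Proposition 2 of Ren and Fu (2025).

**Lemma 1.** On $\{D\neq0\}$ we have $Lg=0$, and every $C^1$ function $v$ satisfies
$$\partial_\theta v-\operatorname{div}(vs)=|D|\,L(v/|D|).$$

*Proof.* The first claim is the equation $\partial_\theta g=J_gs$. Differentiating it in $x$ gives $LJ_g=J_gJ_s$. Jacobi's formula then gives $LD=D\operatorname{div}s$, and the second claim follows. ∎

**Theorem 1.** Assume (A1)–(A3). Let $\varphi$ be Borel, with $\mathbb E|\varphi(g(X,\theta))|<\infty$ for each $\theta$. Suppose that, for some $R_0>0$, the function
$$\theta\mapsto\int_\Omega|\varphi(g)w|\,dx+\int_{\partial\Omega}|\varphi(g)f\,s^T\nu|\,d\sigma+\int_{\Omega\cap\{|x|>R_0\}}|\varphi(g)|\frac{|s|}{|x|}f\,dx \tag{3}$$
is locally integrable on $\Theta$. Then $\mu_\varphi$ is locally absolutely continuous and (1) holds for a.e. $\theta$.

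The proof is in the Appendix. For bounded $\Omega$, the last term of (3) vanishes when $R_0$ is large. Since $w=0$ wherever $f=0$ in $\Omega$, the first term of (1) is the mean of the GLR estimator $\varphi(g)w/f$.

For a statement at a prescribed $\theta$, define the *total weight*
$$W(\theta)=\int_\Omega\big(|s|+|\operatorname{div}s|\big)\,dx+\int_{\partial\Omega}|s^T\nu|\,d\sigma\in[0,\infty].$$
It depends on neither $f$ nor $\varphi$.

**Corollary 1.** Assume (A1)–(A3), with $\Omega$ bounded and $W$ finite and continuous on $\Theta$. For every bounded Borel $\varphi$, the function $\mu_\varphi$ is locally Lipschitz. Formula (1) holds a.e., and it holds at every $\theta_0$ at which its surface term is continuous. The surface term is continuous at $\theta_0$ if $\varphi$ is continuous at $g(x,\theta_0)$ for $\sigma$-a.e. $x$ with $(fs^T\nu)(x,\theta_0)\neq0$.

Suppose that $\Omega$ is bounded and $D$ has no zeros on $\overline\Omega\times\Theta$. Then $W$ is finite and continuous, and (2) makes the surface term a uniform limit of continuous functions. Corollary 1 thus contains the theorem of Ren and Fu on Lipschitz domains. It also covers the first toy example at every $\theta$.

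## 3 A DICHOTOMY FOR SUBANALYTIC MAPS

"Subanalytic" will mean globally subanalytic. Polynomials, polytopes and balls are subanalytic. So is the restriction, to a bounded subanalytic set, of a function that is real-analytic near the closure of that set.

Call $f$ *admissible* if it satisfies (A3) and is positive on $\overline\Omega\times\Theta$. An admissible density need not be subanalytic.

**Theorem 2.** Assume (A1) and (A2), with $\Omega$ and $\Theta$ bounded. Suppose that $\Omega$ and the restriction of $g$ to $\overline\Omega\times\Theta$ are subanalytic. Then $\Theta$ is the disjoint union of a finite set and two sets $\Theta_+$ and $\Theta_-$, each a finite union of open intervals, with the following properties.

**(a)** On $\Theta_+$, $W$ is finite and continuous. For every admissible $f$ and every bounded Borel $\varphi$, the conclusions of Corollary 1 hold on $\Theta_+$.

**(b)** On $\Theta_-$, $W=\infty$. For every admissible $f$, there is a Borel set $A$ such that $\theta\mapsto\mathbb P(g(X,\theta)\in A)$ has a finite derivative at no point of $\Theta_-$.

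In particular, suppose that in such a model the probability of every event is differentiable somewhere in each subinterval of $\Theta$. Then $\Theta_-$ is empty, and (1) holds a.e. for all bounded Borel $\varphi$.

The hypotheses of Theorem 2 are in force for the rest of this section.

### Tools from subanalytic geometry

We use three known results.

**(F1)** (See van den Dries and Miller 1996.) The subanalytic sets form an o-minimal structure. It is contained in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, whose sets and functions we call *definable*. Each structure is closed under first-order definitions and has choice functions. Its subsets of $\mathbb R$ are finite unions of points and intervals, and its functions of one variable are piecewise continuous and monotone. In a family, the number of such pieces and the number of connected components are uniformly bounded.

**(F2)** (Preparation theorem: Parusiński 1994; Lion and Rolin 1997; see Cluckers and Miller 2011, Theorem 2.4.) Let $\ell(y,\lambda)\ge0$ be subanalytic, with $\lambda\in(0,\infty)$. There is an integer $N'$ such that, for each $y$, there is a set $Z_y\subset\mathbb R$ of at most $N'$ points with the following property. On each component of $(0,\infty)\setminus Z_y$, the function $\ell(y,\cdot)$ is within a factor $N'$ of $a|\lambda-z|^\alpha$, for some $a\ge0$, $z\in Z_y$ and $|\alpha|\le N'$. Moreover, subanalytic functions of one variable have convergent one-sided Puiseux expansions.

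**(F3)** (Comte, Lion, and Rolin 2000.) In a subanalytic family of sets of dimension at most $k$, the parameters for which the $k$-dimensional volume is finite form a subanalytic set. On that set, the volume is a polynomial in subanalytic functions and logarithms of positive subanalytic functions.

By taking regions under graphs, (F3) applies to volume and surface integrals of nonnegative subanalytic functions. When there is a single parameter $h\downarrow0$, a finite integral $v(h)$ of this kind is a polynomial in $\log h$ whose coefficients are convergent Puiseux series. Hence either $v(h)=0$ for small $h$, or
$$v(h)\sim c\,h^\alpha|\log h|^\kappa,\qquad c>0,\quad\alpha\in\mathbb Q,\quad\kappa\in\{0,1,2,\dots\}. \tag{4}$$
It is essential below that $\kappa$ cannot be negative.

### The output density

Let $\mathcal X(y,\theta)=\{x\in\Omega:g(x,\theta)=y,\ D(x,\theta)\ne0\}$.

**Lemma 2.** There is an $N$ such that, for each $y$, one can remove at most $N$ points from $\Theta$ so that the following holds on each remaining interval. The set $\mathcal X(y,\theta)$ consists of at most $N$ distinct points $x_i(\theta)$, which trace $C^1$ arcs. Each coordinate of $x_i$ is monotone, and so is $r_i=1/|D(x_i(\theta),\theta)|$. Moreover,
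$$x_i'=-s,\qquad r_i'=-r_i\operatorname{div}s.$$

*Proof.* The sets $\mathcal X(y,\theta)$ are discrete and form a subanalytic family, so their cardinalities are bounded. Order their points lexicographically. Apply (F1) to the cardinality, the coordinates and the $r_i$. The resulting continuous arcs are $C^1$ by the implicit function theorem, and Lemma 1 gives their derivatives. ∎

Define
$$q(y,\theta)=\sum_{x\in\mathcal X(y,\theta)}\frac1{|D(x,\theta)|},\qquad p(y,\theta)=\sum_{x\in\mathcal X(y,\theta)}\frac{f(x,\theta)}{|D(x,\theta)|},$$
and put $q=0$ for $\theta\notin\Theta$. By the area formula, for $\theta\in\Theta$ the function $p(\cdot,\theta)$ is the density of $g(X,\theta)$, and $\int q(y,\theta)\,dy=|\Omega|$. The function $q$ is subanalytic. It is lower semicontinuous because regular preimages persist under perturbation.

The weights of different preimages could cancel in $\partial_\theta p$. The next result avoids this difficulty by controlling $W$ through $q$, in which nothing cancels.

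**Proposition 1.** If $I\subset\Theta$ is a compact interval and $\int\sup_{\theta\in I}q(y,\theta)\,dy<\infty$, then $\int_IW\,d\theta<\infty$.

### Peaks of the output density

For $j,K\ge1$ and $0<h<1$, let $B_{j,K}(\theta,h)$ be the set of $y$ such that
$$q(y,\theta)\ge h^{-1/j},\qquad q(y,\theta+h)\le\frac{q(y,\theta)}K,\qquad q(y,t)\le j\,q(y,\theta)\ \text{ whenever }h\le|t-\theta|\le\frac1j. \tag{5}$$
These conditions say that $q(y,\cdot)$ is high at $\theta$, drops after a step $h$, and is not much higher at distances between $h$ and $1/j$. Put
$$V_{j,K}(\theta,h)=\int_{B_{j,K}(\theta,h)}q(y,\theta)\,dy\le|\Omega|.$$
This quantity is nondecreasing in $j$ and nonincreasing in $K$.

Call $\theta_0\in\Theta$ *$(j,K)$-mild* if there is a $\delta\in(0,1)$ such that
$$V_{j,K}(\theta,h)\le h^{1+\delta}\quad\text{whenever }|\theta-\theta_0|<\delta\text{ and }0<h<\delta.$$
Call it *$(j,K)$-rough* if the same holds with the inequality $V_{j,K}(\theta,h)\ge\delta h$ instead.

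**Proposition 2.** Let $K\geq1$ and let $I_0\subset\Theta$ be an open interval. Suppose that
$$\int_{I_0}\int_0^1V_{j,K}(\theta,h)\,\frac{dh}{h^2}\,d\theta<\infty\quad\text{for every integer }j\ge1.$$
Then $\int\sup_{\theta\in I}q(y,\theta)\,dy<\infty$ for every compact interval $I\subset I_0$.

Let $\mathcal A$ be the complete metric space of Borel subsets of $\mathbb R^n$ of finite measure, modulo null sets, with distance $|A\triangle A'|$.

**Proposition 3.** Let $f$ be admissible. Suppose that for every $K$ there is a $j$ such that $\theta_0$ is $(j,K)$-rough. Then $\theta_0$ has a neighborhood in which, for all $A$ in a dense $G_\delta$ subset of $\mathcal A$, the function $\mathbb P(g(X,\theta)\in A)$ has a finite derivative at no point.

The three propositions are proved in the Appendix.

*Proof of Theorem 2.* Replace $h^{-1/j}$ in (5) by a free parameter, apply (F3), and substitute back. This shows that $V$ is definable jointly in $(j,K,\theta,h)$.

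Fix integers $j$ and $K$. Then (5) is a subanalytic condition, so (4) applies to $V_{j,K}(\theta,\cdot)$. For each $\theta$ there is therefore a $\delta(\theta)\in(0,1)$ such that one of the two inequalities
$$V_{j,K}(\theta,h)\le h^{1+\delta(\theta)},\qquad V_{j,K}(\theta,h)\ge\delta(\theta)h$$
holds for all $h<\delta(\theta)$. Choose $\delta(\cdot)$ definably. Outside a finite set, $\delta(\cdot)$ is continuous and the alternative is locally constant. Both inequalities persist when $\delta$ decreases. Hence all but finitely many points are $(j,K)$-mild or $(j,K)$-rough.

Let $H_K$ be the set of points that are $(j,K)$-mild for every $j$, and put
$$H=\bigcup_K\operatorname{int}H_K,\qquad G=\{\theta:\text{for every }K,\ \theta\text{ is }(j,K)\text{-rough for some }j\}.$$
With $j$ and $K$ ranging over the reals, these sets are definable. By monotonicity, they are unchanged if $j$ and $K$ range over the integers. Each $H_K\setminus\operatorname{int}H_K$ is finite, so the previous paragraph shows that $\Theta\setminus(H\cup G)$ is countable. Being definable, it is finite.

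Every point of $H$ has a compact interval neighborhood inside some $H_K$. By compactness and the bound $V\le|\Omega|$, Proposition 2 applies to the interior of that interval. Proposition 1 then shows that $W$ is locally integrable on $H$.

The boundary $\partial\Omega$ is a $C^1$ hypersurface outside a subanalytic $\sigma$-null set, and the integrands of $W$ are subanalytic. By (F3) and (F1), we can remove finitely many points from $\Theta$ so that each remaining interval lies in $H$ or in $G$, and so that on each of them $W$ is either finite and continuous or identically infinite. Let $\Theta_+$ and $\Theta_-$ be the unions of the intervals of these last two types.

Corollary 1 gives (a). An interval of $\Theta_-$ cannot lie in $H$, so $\Theta_-\subset G$. Cover $\Theta_-$ by countably many neighborhoods from Proposition 3. Baire's theorem gives one set $A$ that works for all of them, which proves (b). ∎

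## 4 EXAMPLES

All computations in this section are exact.

### A polynomial bijection

Let $\Omega=(-1,1)^n$, let $\Theta$ be bounded, write $x=(x',x_n)$, and take
$$g(x,\theta)=\big(x',\ x_n^3+|x'|^2x_n+\theta\big).$$
This map is a bijection of $\mathbb R^n$, and $D=3x_n^2+|x'|^2$ vanishes only at the origin. We have $s=e_n/D$ and $\operatorname{div}s=-6x_n/D^2$, which are homogeneous of degrees $-2$ and $-3$. So $W$ is constant, and it is finite exactly when $n\ge4$.

Let $f$ be admissible. For $n\ge4$, formula (1) holds a.e. for every bounded Borel $\varphi$, despite the critical point. For $n\le3$, some event has a probability that is differentiable at no more than finitely many points.

### The role of the hypotheses

In each of the next three models, $g(X,\theta)$ is uniform on $(\theta,\theta+1)$. Thus $\mu_\varphi'(\theta)=\varphi(\theta+1)-\varphi(\theta)$ for continuous $\varphi$. Yet in each model $w=0$, and (1) returns only one of these two terms.

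1. *Positivity on the critical set.* Take $\Omega=(-1,1)$, $f=2|x|^3$ and $g=x^4+\theta$. Then $fs=\tfrac12\operatorname{sign}x$, and (1) returns $\varphi(\theta+1)$.
2. *The tail term in (3).* Take $\Omega=(0,\infty)$, $f=e^{-x}$ and $g=\theta+1-e^{-x}$. Then $fs=1$, and (1) returns $-\varphi(\theta)$.
3. *Equal dimensions.* Let $X$ be uniform on the unit disc, and take the scalar map $g=|x|^2+\theta$. The field $s=x/(2|x|^2)$ solves $J_gs=\partial_\theta g$, and (1) returns $\varphi(\theta+1)$.

Theorem 2 also needs equal dimensions. Let $X$ be uniform on $(-1,1)^2$ and let $g=x_1x_2+\theta$. The output density is $-\frac12\log|y-\theta|$ for $|y-\theta|<1$. Its distributional derivative is a truncated Hilbert kernel, whose Fourier transform is bounded. Hence $\mu_\varphi$ is locally absolutely continuous for every bounded Borel $\varphi$. However, the laws at $\theta$ and $\theta+h$ are at total variation distance of order $h\log(1/h)$. A formula like (1) with locally integrable total weight would make this distance $O(h)$ for a.e. $\theta$. So neither alternative holds.

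Finally, "a.e." cannot be removed from Theorem 1. For $X$ uniform on $(0,1)$, the function $\mathbb P(X+\theta>0)$ has a corner at $\theta=0$.

## 5 CONCLUSION

Under (A1)–(A3) and a tail condition, the push-out Leibniz formula holds a.e. whenever its terms are absolutely integrable, locally in $\theta$. For equidimensional subanalytic maps on bounded subanalytic domains with positive densities, the single quantity $W$ decides, outside finitely many parameters, between validity for all bounded performances and nowhere differentiability for some event. Alternative (b) does not prevent a particular performance, such as the indicator of a smooth region, from having a differentiable mean. We have not addressed the variance of the estimators, or the dichotomy on unbounded sample spaces.

## APPENDIX

### Proof of Theorem 1

We truncate the transported density $r=f/|D|$, following the renormalization idea of DiPerna and Lions (1989).

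Choose $\beta\in C_c^1(\mathbb R)$ with $\beta(t)=t$ for $|t|\le1$, and let $\beta_k(t)=k\beta(t/k)$. Then $|\beta_k(t)|\le C|t|$ and $|\beta_k'|\le C$. For $k>|t|$ we have $\beta_k(t)=t$ and $\beta_k'(t)=1$.

Put $f_k=|D|\beta_k(r)$ where $D\neq0$, and $f_k=0$ elsewhere. By (A3), $f_k$ vanishes near every point of $\overline\Omega\times\Theta$ at which $D=0$. Therefore $f_k$ and $f_ks$ are $C^1$ near $\overline\Omega\times\Theta$. By Lemma 1,
$$\partial_\theta f_k-\operatorname{div}(f_ks)=|D|\beta_k'(r)Lr=\beta_k'(r)w,$$
where all terms are read as zero on $\{D=0\}$.

Let $[a,b]\subset\Theta$, $\zeta\in C_c^1(\mathbb R^n)$ and $\psi\in C^1(\mathbb R^n)$. Since $L(\psi(g))=0$, the divergence theorem gives
$$\Big[\int_\Omega\psi(g)\zeta f_k\,dx\Big]_a^b=\int_a^b\!\!\int_\Omega\psi(g)\big(\zeta\beta_k'(r)w-f_ks^T\nabla\zeta\big)\,dx\,d\theta+\int_a^b\!\!\int_{\partial\Omega}\psi(g)\zeta f_ks^T\nu\,d\sigma\,d\theta. \tag{6}$$
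Each side is the integral of $\psi$ against a finite signed measure on $\mathbb R^n$. The two measures agree on $C_c^1$, so they are equal. Thus (6) holds for every bounded Borel $\psi$.

Take $\psi=\max(-k,\min(\varphi,k))$. For $R>R_0$, take $0\le\zeta\le1$ with $\zeta=1$ on $\{|x|\le R\}$ and $|\nabla\zeta|\le C|x|^{-1}\mathbf 1\{|x|\ge R\}$. Let $k\to\infty$ and then $R\to\infty$. The hypotheses justify dominated convergence in every term, and the term containing $\nabla\zeta$ tends to zero. Hence $\mu_\varphi(b)-\mu_\varphi(a)$ is the integral over $[a,b]$ of the right side of (1). ∎

### Proof of Corollary 1

Locally uniformly in $\theta$, we have $f\le C$ and $|w|\le C(1+|s|+|\operatorname{div}s|)$. So Theorem 1 applies and the right side of (1) is locally bounded. It follows that $\mu_\varphi$ is locally Lipschitz and that (1) holds wherever its right side is continuous.

Let $\theta\to\theta_0$, and let $v_\theta$ be any of the three nonnegative integrands in $W$. It converges to $v_{\theta_0}$ where $D(x,\theta_0)\ne0$, and $v_{\theta_0}=0$ elsewhere. By dominated convergence, $\int(v_{\theta_0}-v_\theta)^+\to0$. Since $W$ is continuous, all three integrands converge in $L^1$. By Vitali's theorem, $w$ converges in $L^1(\Omega)$ and $fs^T\nu$ converges in $L^1(\sigma)$. Dominated convergence now gives the stated criterion for the surface term.

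For the volume term, it suffices to show that $\varphi(g(\cdot,\theta))\to\varphi(g(\cdot,\theta_0))$ in measure on $\Omega$. Almost every point of $\Omega$ lies in a ball on which the maps $g(\cdot,\theta)$, for $\theta$ near $\theta_0$, are injective with $|D|$ uniformly bounded below. On such a ball the claim follows by approximating $\varphi$ in $L^1_{\rm loc}$ by continuous functions and changing variables. So the volume term is continuous for every bounded Borel $\varphi$. ∎

### Proof of Proposition 1

Let $M(y)=\sup_{\theta\in I}q(y,\theta)$. By the area formula and Lemma 2,
$$\int_I\int_\Omega\big(|s|+|\operatorname{div}s|\big)\,dx\,d\theta=\int_{\mathbb R^n}\int_I\sum_i\big(r_i|x_i'|+|r_i'|\big)\,d\theta\,dy.$$
For each $y$ there are at most $N(N+1)$ arcs. Each has monotone coordinates, and hence length at most $n\operatorname{diam}\Omega$. On each arc, over $I$, the function $r_i$ is monotone with values in $[0,M(y)]$. The right side is therefore at most $C\int M$.

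Let $\Gamma$ be the set of $(x,\theta)\in\partial\Omega\times\operatorname{int}I$ such that $\partial\Omega$ is $C^1$ near $x$, $D\ne0$, and $s^T\nu\neq0$. Since $\partial_\theta g=J_gs$, the map $g:\Gamma\to\mathbb R^n$ has Jacobian $|D||s^T\nu|$. Hence
$$\int_I\int_{\partial\Omega}|s^T\nu|\,d\sigma\,d\theta=\int_{\mathbb R^n}\ \sum_{(x,\theta)\in\Gamma,\ g(x,\theta)=y}\frac1{|D(x,\theta)|}\,dy.$$
At a point in this sum, the local solution $\xi(t)$ of $g(\xi(t),t)=y$ has velocity $-s$, so it crosses $\partial\Omega$ transversally. For $t$ on one side of $\theta$, it lies in $\Omega$ and coincides with an arc of Lemma 2. Thus $(x,\theta)$ is an endpoint of that arc, and $1/|D(x,\theta)|\le M(y)$ by continuity. The sum is at most $2N(N+1)M(y)$. ∎

### Proof of Proposition 2

Write $u=q(y,\cdot)$. By Tonelli's theorem, for every integer $j\geq1$ the function
$$\Psi_j(y)=\int_{I_0}\int_0^1u(\theta)\,\mathbf 1\{y\in B_{j,K}(\theta,h)\}\,\frac{dh}{h^2}\,d\theta$$
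is integrable. We may assume that $I$ has positive length.

**Step 1: $u$ is locally bounded on $I_0$ for a.e. $y$.** Suppose that $u$ is unbounded near $\tau\in I_0$. Compare the Puiseux expansions on the two sides of $\tau$, and let $e\in\{\pm1\}$ be a side whose leading term dominates. There are $a,\alpha,t_0>0$ such that
$$u(\tau+et)\ge\tfrac12at^{-\alpha},\qquad u(\tau\pm t)\le2at^{-\alpha}\qquad(0<t<t_0).$$
Choose an integer $j>\max(1/\alpha,2/t_0)$, and choose $\varepsilon\in(0,\frac12)$ with $4(2\varepsilon)^\alpha\le1/K$.

Let $h$ be small and let $\theta=\tau+et$ with $0<t<\varepsilon h$. Then $u(\theta)\ge\frac12a(\varepsilon h)^{-\alpha}\ge h^{-1/j}$. If $h\le|t'-\theta|\le1/j$, then $h/2\le|t'-\tau|<t_0$, and so
$$u(t')\le2a(h/2)^{-\alpha}\le u(\theta)/K.$$
All three conditions in (5) hold. Therefore $\Psi_j(y)\ge\int_0^{h_0}\varepsilon h^{-1}dh=\infty$ for some $h_0>0$. Such $y$ form a null set.

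**Step 2: isolating the maximum.** Let $N_1$ bound the number of components of $\{\theta:q(y,\theta)>\lambda\}$, for all $y$ and $\lambda$. On each side of $I$, place $N_1+1$ consecutive closed *windows* of length $\rho<1$, all inside $I_0$. Define the integrable function
$$b(y)=\sum_{t\text{ a window endpoint}}q(y,t)+\frac3\rho\int_{I_0}q(y,t)\,dt.$$
A component of $\{u>b(y)\}$ contains no window endpoint, so it meets at most one window. Hence on each side of $I$ there is a window on which $u\le b(y)$.

There are finitely many such pairs of windows. Fix one pair, let $T\supset I$ be the closed interval between them, and put
$$M(y)=\sup_Tu,\qquad\ell(y,\lambda)=|\{\theta\in T:u(\theta)>\lambda\}|.$$
Let $Y_0=\{0<M<\infty\}$, a bounded subanalytic set. Let $Y$ be the set of $y\in Y_0$ for which $u\le b(y)$ on both windows. By Step 1, it suffices to prove that $\int_YM<\infty$.

The function $\ell$ is subanalytic, because it is a sum of boundedly many differences of interval endpoints. By lower semicontinuity, $\omega(y)=\ell(y,M(y)/2)$ is positive on $Y_0$. Thus $|\{y\in Y_0:\omega(y)<t\}|\to0$ as $t\downarrow0$. By (4), this measure is $O(t^\gamma)$ for some $\gamma>0$. So $\omega^{-1/j}$ is integrable on $Y_0$ for all large $j$.

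**Step 3: choosing a level.** We claim that there is a constant $C_1$ such that, for each $y\in Y_0$, some $\lambda$ satisfies
$$M(y)/C_1\le\lambda\le M(y)/2,\qquad\ell(y,\lambda/K)\le C_1\ell(y,\lambda). \tag{7}$$
Apply (F2) to $\ell$, and put $\lambda_i=\frac12M(y)(5K)^{-i}$ for $0\le i\le N'$. The intervals $[\lambda_i/(2K),2\lambda_i]$ are disjoint, so one of them misses $Z_y$. Let $\lambda$ be the corresponding $\lambda_i$.

For $z\in Z_y$, the distances $|\lambda-z|$ and $|\lambda/K-z|$ are at least $\lambda/(2K)$ and differ by at most $\lambda$. They are therefore within a factor $2K+1$ of each other. By (F2),
$$\ell(y,\lambda/K)\le N'^2(2K+1)^{N'}\ell(y,\lambda),$$
which proves (7).

**Step 4: bounding the maximum.** Fix an integer $j\ge\max(C_1,1/\rho)$ for which $\omega^{-1/j}$ is integrable. Suppose that $y\in Y$ and $M>C_1(Kb+\omega^{-1/j})$. Take $\lambda$ from (7), and put $\ell_*=\ell(y,\lambda/K)$. Then $\lambda>Kb$ and $\lambda>\omega^{-1/j}$. By monotonicity of $\ell$ and Markov's inequality,
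$$\omega\le\ell_*\le\frac K\lambda\int_Tu<\frac\rho3.$$

Let $\theta\in T$ satisfy $u(\theta)>\lambda$. For $h\in[\ell_*,3\ell_*]$, the point $\theta+h$ lies in $T$ or in the adjacent window, and on that window $u\le b<\lambda/K$. So the set of these $h$ with $u(\theta+h)\le\lambda/K$ has measure at least $\ell_*$. For each $h$ in that set,
$$u(\theta)>\omega^{-1/j}\ge h^{-1/j},\qquad u(\theta+h)\le u(\theta)/K,$$
and $u(t)\le M\le C_1\lambda\le j\,u(\theta)$ whenever $|t-\theta|\le1/j$. Thus $y\in B_{j,K}(\theta,h)$. By (7),
$$\Psi_j(y)\ge\lambda\,\ell(y,\lambda)\,\frac{\ell_*}{(3\ell_*)^2}\ge\frac{M(y)}{9C_1^2}.$$
Consequently, everywhere on $Y$,
$$M\le C_1(Kb+\omega^{-1/j})+9C_1^2\Psi_j,$$
and the right side is integrable. ∎

### Proof of Proposition 3

We need the following form of the lemma of Bang (1951). Its use to construct a bounded function with many large coefficients follows Nazarov (1998).

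**Lemma 3.** For a real symmetric matrix $(a_{il})$ and real numbers $z_i$, there are signs $\varepsilon_i$ such that $|z_i+\sum_la_{il}\varepsilon_l|\ge a_{ii}$ for all $i$.

*Proof.* Choose signs that maximize $\sum_{i,l}a_{il}\varepsilon_i\varepsilon_l+2\sum_iz_i\varepsilon_i$. Flipping $\varepsilon_i$ cannot increase this quantity, so $\varepsilon_i(z_i+\sum_{l\ne i}a_{il}\varepsilon_l)\ge0$. Add $a_{ii}$ to both sides. ∎

We also use the convexity theorem of Lyapunov (1940) in the following form. Given finitely many integrable functions $\Delta_i$ on a Borel set $E\subset\mathbb R^n$ and a measurable $\psi:E\to[0,1]$, there is a Borel set $E'\subset E$ with $\int_{E'}\Delta_i=\int_E\psi\Delta_i$ for all $i$.

Choose a compact neighborhood $U_0\subset\Theta$ of $\theta_0$, and constants with $0<c_0\le f\le C_0$ on $\overline\Omega\times U_0$. Set $K=2C_0/c_0$, and take $j$ and $\delta$ from the definition of roughness. Let $U\subset U_0$ be a closed interval centered at $\theta_0$ with $0<|U|<\min(\delta,1/j)$.

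**Step 1: estimates on a grid.** Divide $U$ into $2^m$ intervals $[t_i,t_{i+1}]$ of length $h=2^{-m}|U|$. Put
$$\Delta_i(y)=p(y,t_{i+1})-p(y,t_i),\qquad\Sigma(y)=\sum_i|\Delta_i(y)|,\qquad Q(y)=\max_iq(y,t_i).$$
We claim that
$$\Sigma\le C_2Q, \tag{8}$$
with $C_2$ independent of $y$ and $m$.

At most $2N$ grid intervals contain one of the points removed in Lemma 2, and each contributes at most $C_0Q$. On the other grid intervals, treat each arc separately. The absolute increments of $1/|D|$ along the arc sum to at most $Q$, by monotonicity. The absolute increments of $f$ sum to at most a constant, because $f$ is $C^1$ and the arc has bounded length. So the absolute increments of $f/|D|$ sum to at most $CQ$. The number of arcs is bounded, which proves (8).

By roughness, we can choose Borel sets $B_i\subset B_{j,K}(t_i,h)$ with $\int_{B_i}q(y,t_i)\,dy=\delta h$. Put $E=\bigcup_iB_i$. The first condition in (5) gives $|B_i|\le\delta h^{1+1/j}$, so
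$$|E|\le\delta|U|h^{1/j}. \tag{9}$$
For $y\in B_i$, the second condition gives $|\Delta_i(y)|\ge\frac12c_0q(y,t_i)$. The third condition and (8) give $\Sigma(y)\le C_2j\,q(y,t_i)$. Hence $\Sigma>0$ on $E$, and the symmetric matrix
$$a_{il}=\frac1{2h}\int_E\frac{\Delta_i\Delta_l}{\Sigma}\,dy$$
satisfies
$$a_{ii}\ge\frac{c_0^2\delta}{8C_2j}=:2c. \tag{10}$$
The constant $c>0$ does not depend on $m$.

**Step 2: changing all slopes at once.** For $A\in\mathcal A$ and $\theta\in[t_i,t_{i+1})$, define
$$S_m^A(\theta)=\frac1h\int_A\Delta_i\,dy.$$
This is the slope of the chord of $t\mapsto\mathbb P(g(X,t)\in A)$ over $[t_i,t_{i+1}]$. Each of these finitely many slopes is continuous in $A$. Therefore the sets
$$\mathcal O_k=\Big\{A\in\mathcal A:\ \min_\theta|S_m^A(\theta)-S_k^A(\theta)|>c\ \text{ for some }m>k\Big\}$$
are open. We show that they are dense.

Fix $k$ and $A_0\in\mathcal A$, and carry out Step 1 for some $m>k$. Apply Lemma 3 with
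$$z_i=\frac1h\int_{A_0\setminus E}\Delta_i+\frac1{2h}\int_E\Delta_i-S_k^{A_0}(t_i).$$
With the resulting signs, the function $\psi=\frac12+\frac12\sum_l\varepsilon_l\Delta_l/\Sigma$ maps $E$ into $[0,1]$. Let $E'\subset E$ be given by Lyapunov's theorem, and put $A=(A_0\setminus E)\cup E'$. By (10),
$$|S_m^A(t_i)-S_k^{A_0}(t_i)|=\Big|z_i+\sum_la_{il}\varepsilon_l\Big|\ge2c\quad\text{for every }i.$$
The grids are nested, so this bound holds throughout each $[t_i,t_{i+1})$. By (9), $|A\triangle A_0|\to0$ as $m\to\infty$. For large $m$ we thus have $\max_\theta|S_k^A-S_k^{A_0}|<c$, and hence $A\in\mathcal O_k$. This proves density.

**Step 3: conclusion.** By Baire's theorem, $\bigcap_k\mathcal O_k$ is a dense $G_\delta$ set. For $A$ in this set and any $\theta\in\operatorname{int}U$, the sequence $(S_m^A(\theta))_m$ is not Cauchy. A finite derivative at $\theta$ would be the limit of this sequence, so none exists. ∎
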